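# Existence of Sequential Mean-Field Equilibria in Finite-State Games Can Be Equivalent to the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mean-field games with finitely many states and actions are considered. A sequential mean-field equilibrium is a single feedback law, not necessarily continuous, that is in equilibrium from every mean field at every time. This paper asks which games have one. For one-parameter families with rational data, decoupled dynamics and affine costs, the sets of parameters at which such an equilibrium exists are shown to be exactly the sets definable by existential second-order formulas over the reals. Two stages suffice. Consequently, existence is undecidable, and for one such game it is equivalent to the continuum hypothesis. With coupled piecewise-affine dynamics, both consequences also hold for approximate equilibria of a fixed accuracy, whereas two-stage games with decoupled dynamics always have approximate equilibria. In addition, an explicit polynomial game with two states, two actions and two stages is shown to have sequential equilibria, none of which is Lebesgue measurable. Finally, the two consequences for exact equilibria are extended to discounted games.

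## I. Introduction

Dynamic games with many similar players are used to model markets, communication networks and power systems. Such games are commonly simplified by replacing the players with a continuum [2]–[4]. The standard solution of the simplified game is a forward-backward equilibrium, which consists of a flow of distributions and a best response that reproduces this flow. With finitely many states and actions, continuity of the data is enough for its existence.

A forward-backward equilibrium is tied to one initial distribution, and it gives no instruction if the population departs from the predicted flow. For this reason, Arabneydi and Aghdam [1] start from the $n$-player game, which they solve by backward induction on the empirical distribution of the states. They call the result a deep Nash equilibrium. Setting $n=\infty$ in their recursion leads to the *sequential mean-field equilibrium* (SMFE), a feedback law that is deliberately allowed to be discontinuous in the mean field.

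This recursion is the discrete-time master equation. Its solutions are also studied as mean-field Markov perfect equilibria [5] and as master policies [6]. They are known to exist for strongly convex costs with a short horizon and small time steps [5], and when the equilibrium flow from every distribution is unique [6]. In continuous time, a potential structure provides a selection [7]. Corollary 1 of [1] asserts that the recursion is always solvable. However, its fixed-point argument needs the continuation value to be continuous in the current decision, which is automatic for finite $n$ but not for $n=\infty$.

Results in neighbouring fields suggest that existence can fail. A competitive economy may have no equilibrium that is Markov in its natural state, because equilibrium paths can meet at one state and require different continuations [8], [9]. Bayesian and stochastic games on uncountable state spaces may have no measurable (stationary) equilibrium [10], [11]. These are counterexamples, and they do not indicate *which* mean-field games have an SMFE. One would expect a criterion at least for games given by a finite table of rational numbers. To the best of our knowledge, this question has not been studied.

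In this paper, it is shown that the question is as hard as its logical form permits. An SMFE of a two-stage game contains a function of the second mean field that is not allowed to depend on the first one. This restriction resembles a partially ordered quantifier of Henkin [12], and we prove that it can express every existential second-order statement about the real numbers. The continuum hypothesis is one such statement. (An independence result of a similar kind for a learning problem is given in [13].) The main obstacle is that forward-backward equilibria always exist, so unwanted equilibria cannot simply be removed. We route all of them through a single mean field, where no feedback law can accommodate them all.

The problems are stated in Section II, and the tools are developed in Section III. Sections IV and V treat the finite and the infinite horizon. Section VI gives a small example, and Section VII concludes.

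## II. Problem Formulation

### A. Notation

Let $I=[0,1]$ and $\mathbb N_k=\{1,\dots,k\}$. The set of probability distributions on a finite set $\mathcal X$ is $\mathcal P(\mathcal X)$, and $\mathbf 1(\cdot)$ is the indicator function. For a real $a$, put $a^{\pm}=\max\{0,\pm a\}$ and $\operatorname{clip}(a)=\min\{1,a^+\}$. A function is *piecewise affine* if it is given by an expression built from variables and rational constants using sums, rational multiples, $\max$ and $\min$. For $\xi\in I$ and $D\in\mathbb R$, we write $\xi\in\operatorname{BR}(D)$ if
$$D>0\Rightarrow \xi=0\qquad\text{and}\qquad D<0\Rightarrow \xi=1 .$$
All proofs are carried out in ZFC, the usual set theory with the axiom of choice.

### B. Model

At time $t\in\mathbb N_T$, a player has a state in a finite set $\mathcal X_t$ and takes an action in a finite set $\mathcal U_t$. Let $\mathcal G_t$ be the set of local laws $\gamma:\mathcal X_t\to\mathcal P(\mathcal U_t)$. A mean field $m\in\mathcal P(\mathcal X_t)$ and a local law $\gamma$ determine the state-action distribution $\mathfrak M=m\otimes\gamma$, where $\mathfrak M(x,u)=m(x)\gamma(u|x)$.

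The player pays $c_t(x,u,\mathfrak M)$ and moves according to $P_t(\cdot|x,u,\mathfrak M)$. Both functions are Lipschitz in $\mathfrak M$. The next mean field is
$$\hat f_t(\mathfrak M)=\sum_{x,u}\mathfrak M(x,u)P_t(\cdot|x,u,\mathfrak M).$$
The dynamics are *decoupled* if $P_t$ does not depend on $\mathfrak M$. The dependence on actions and the time-varying sets are only a convenience: Lemma 5 removes both by doubling the horizon.

**Definition 1 (Affine family).** An affine family is a family of games indexed by $\theta\in I$ with the following properties. The games share their horizon, state sets, action sets and decoupled rational transition probabilities. Each $c_t(x,u,\cdot)$ is an affine function of $(\theta,\mathfrak M)$ with rational coefficients. A member with rational $\theta$ is called a *rational affine game*.

### C. Admissible strategies

A feedback law is a sequence $s$ of arbitrary maps $s_t:\mathcal P(\mathcal X_t)\to\mathcal G_t$. Put $V_{T+1}=0$ and, with $\mathfrak M=m\otimes s_t(m)$, define
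$$
\begin{aligned}
Q_t(x,u,m)&=c_t(x,u,\mathfrak M)+\sum_{x'}P_t(x'|x,u,\mathfrak M)\,V_{t+1}(x',\hat f_t(\mathfrak M)),\\
V_t(x,m)&=\sum_u s_t(m)(u|x)\,Q_t(x,u,m),\\
\rho_t(x,m)&=V_t(x,m)-\min_u Q_t(x,u,m).
\end{aligned}\tag{1}
$$
The number $\rho_t(x,m)\ge0$ is called the regret.

**Definition 2 (SMFE).** A feedback law is an SMFE if $\rho_t(x,m)=0$ for all $t,x,m$. It is an $\varepsilon$-SMFE if $\sum_x m(x)\rho_t(x,m)\le\varepsilon$ for all $t,m$.

**Remark 1.** An SMFE is thus a solution of the infinite-population recursion in [1, Section IV]. The definition in [1] also asks that the performance approach that of a deep Nash equilibrium. Only the solvability of the recursion is studied here.

**Definition 3 (Existential second-order formula).** This is a formula
$$\Phi(\theta)=\exists R_1\cdots\exists R_k\ \varphi(\theta),$$
where each $R_i$ ranges over all relations on $\mathbb R$ of a given arity. The formula $\varphi$ is built from integer polynomial inequalities and atoms $R_i(v_1,v_2,\dots)$ using Boolean connectives and quantifiers over $\mathbb R$. The sets $\{\theta\in I:\Phi(\theta)\}$ are called $\Sigma^2_1$ sets. A formula in which $\theta$ does not occur is a *sentence*.

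**Problem 1.** Determine the sets of parameters on which an affine family can have an SMFE.

**Problem 2.** Determine whether the existence question becomes simpler for $\varepsilon$-SMFE.

**Problem 3.** Determine whether a polynomial game that has an SMFE must have a measurable one.

### D. Main contributions

1. The sets in Problem 1 are exactly the $\Sigma^2_1$ sets (Theorem 1). Hence existence is undecidable for fixed state and action sets, and for one rational affine game it is equivalent to the continuum hypothesis (Corollaries 1 and 2).
2. With coupled dynamics, every existential second-order sentence can be encoded with an absolute gap in the regret (Theorem 2). For two stages, such a gap is impossible without coupling (Theorem 3).
3. An explicit game with two states, two actions and two stages answers Problem 3 in the negative (Theorem 4).
4. Theorems 1 and 2 hold with four stages when the coupling is through the state distribution only (Lemma 5). The two corollaries extend to discounted games (Theorem 5).

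## III. Best Responses and Clause Systems

A *plan* from $(t,m)$ is a sequence of local laws $\gamma_t,\dots,\gamma_T$. Its regrets are defined by (1) along the flow that it generates. A plan with zero regret at all times and local states is a forward-backward equilibrium. The following fact is standard; see, e.g., [2], [5].

**Lemma 1.** *A forward-backward equilibrium exists from every $(t,m)$.*

*Proof.* The flow depends continuously on the plan, and so do the optimal action values of a single player facing this flow. Associate with each plan the set of plans that use only optimal actions at every time and state. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem applies. ∎

**Remark 2.** If the players may recall past mean fields, zero regret is always attainable. They follow a forward-backward equilibrium and start a new one whenever the observed mean field differs from the predicted one. The difficulties below are therefore due to the requirement that $s_t$ depend on the current mean field alone.

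**Lemma 2.** *Let $\mathcal U=\{0,1\}^K$, and consider action values $Q(x,u)=C(x)+\sum_k u_kD_k$. Let $\xi\in I^K$ be the mean action of the population.*

*(a) If all regrets vanish, then $\xi_k\in\operatorname{BR}(D_k)$ for every $k$. Conversely, if these inclusions hold and every state draws the $u_k$ independently with means $\xi_k$, then all regrets vanish.*

*(b) If $K=1$, the average regret is $\xi D^++(1-\xi)D^-$.*

*Proof.* The excess cost of action $u$ is $\sum_k\big(u_kD_k^++(1-u_k)D_k^-\big)$. ∎

We call $D_k$ the *marginal cost* of coordinate $k$. The next lemma lets an additional coordinate compute a maximum. Gates of this type are familiar from the complexity theory of Nash equilibria [14].

**Lemma 3.** *Let $L>0$, $\ell\le L$ and $\zeta\in I$. Then $\zeta\in\operatorname{BR}(L\zeta-\ell)$ if and only if $L\zeta=\ell^+$.*

*Proof.* If $\ell<0$, the marginal cost is positive, and both conditions say that $\zeta=0$. If $0\le\ell\le L$, then $\zeta=\ell/L$ satisfies the inclusion. A larger $\zeta$ would have to equal $0$, and a smaller one would have to equal $1$. ∎

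A *clause system* consists of nonempty finite lists $\mathcal L_1,\dots,\mathcal L_N$ of *literals* $(Y,e)$. Here $e\in\{0,1\}$, and $Y:I\times I^q\times I\to I^b$ is piecewise affine. The system is *satisfiable at* $\theta$ if there is a function $\tau:I^b\to\{0,1\}$ such that
$$\forall k\in\mathbb N_N\ \ \forall v\in I^q\ \ \exists (Y,e)\in\mathcal L_k\ \ \exists h\in I:\qquad \tau(Y(\theta,v,h))=e.\tag{2}$$

**Lemma 4.** *From an existential second-order formula $\Phi$, one can compute a clause system that is satisfiable at $\theta\in I$ if and only if $\Phi(\theta)$ holds.*

*Proof.* See Appendix A. ∎

In what follows, $J_k=[\frac{k-1}N,\frac kN]$ for $k\in\mathbb N_N$.

## IV. Finite Horizon

### A. Solution of Problem 1

**Theorem 1.** *For a set $A\subseteq I$, the following are equivalent.*

*(a) $A$ is a $\Sigma^2_1$ set.*

*(b) $A$ is the set of parameters at which some affine family has an SMFE.*

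*(c) Statement (b) holds for a family with $T=2$.*

*The family can be computed from a formula defining $A$, and conversely.*

*Proof.* Clearly (c) implies (b). The graphs of $s_t,Q_t,V_t$ are relations on $\mathbb R$, and (1) with zero regret is a first-order condition on them. Hence (b) implies (a). To prove that (a) implies (c), take the clause system of Lemma 4.

*Step 1: states and actions.* Let $\mathcal X_1=\{0,1\}^{q+2}$, and write the mean of the initial state as $(\kappa,r,v)\in I\times I\times I^q$. Every point of this cube arises from some initial mean field.

Let $\mathcal U_1=\{0,1\}^K$, and write the mean first-stage action as
$$\xi=(g,y,h,z,\zeta),\qquad g,h,z\in I,\quad y\in I^b .$$
The coordinates are indexed so that $\xi_0=g$ and $\xi_j=y_j$ for $j\in\mathbb N_b$. The auxiliary vector $\zeta$, and with it $K$, is specified in Step 3.

After action $u$, a player moves to the state $(j,u_j)$, where $j$ is uniform on $\{0,\dots,b\}$. Thus $\mathcal X_2=\{0,\dots,b\}\times\{0,1\}$. The second mean field is an injective function $\mu(g,y)$ of $(g,y)$ alone.

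*Step 2: the second stage.* Let $\mathcal U_2=\{0,1\}$, and let $\sigma$ be the mean action. At a mean field $m$, put $\tilde g=(b+1)m(0,1)$, which equals $g$ when $m=\mu(g,y)$. Define
$$c_2(x,u,\mathfrak M)=u\left(\tfrac12-\tilde g\right)+(b+1)\,\sigma\,\mathbf 1(x=(0,1)).$$
Zero regret means that everyone plays $0$ if $\tilde g<1/2$ and $1$ if $\tilde g>1/2$. There is no restriction if $\tilde g=1/2$.

For such a second-stage law, let $\sigma(g,y)$ be the mean action at $\mu(g,y)$. The expected continuation cost of a first-stage action $u$ is then
$$u_0\,\sigma(g,y)+\min\{0,\tfrac12-g\}.$$

*Step 3: the first stage.* Define the nonnegative piecewise-affine function
$$\Theta=|g-\tfrac12|+\min_{k\in\mathbb N_N,\ (Y,e)\in\mathcal L_k}\Big(\operatorname{dist}(\kappa,J_k)+\|y-Y(\theta,v,h)\|_1+|z-e|\Big),$$
and put $\Lambda=\max\{-\Theta,\min\{\Theta,z-r\}\}$.

Express all maxima and minima in $\Theta$ and $\Lambda$ through positive parts. Working from the inside out, replace each positive part $\ell^+$ by $L\zeta_i$, where $\zeta_i$ is a new coordinate. At that moment $\ell$ is affine in $\theta,\kappa,r,v,g,y,h,z$ and the earlier coordinates of $\zeta$. Choose for $L$ a positive integer that bounds $\ell$ on the unit cube. This procedure turns $\Theta,\Lambda$ into affine functions $\tilde\Theta,\tilde\Lambda$.

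Let $c_1=\sum_ku_kG_k$, with the following coefficients:

| coordinate | $g$ | $y_j$ | $h$ | $z$ | $\zeta_i$ |
|---|---|---|---|---|---|
| $G_k$ | $-z$ | $\tilde\Theta$ | $0$ | $\tilde\Lambda$ | $L\zeta_i-\ell$ |

All means are linear in $\mathfrak M$, so this is an affine family.

By Lemma 3, the conditions of Lemma 2(a) on $\zeta$ hold for exactly one value of $\zeta$ given the other variables. At that value, $\tilde\Theta=\Theta$ and $\tilde\Lambda=\Lambda$. The remaining conditions are
$$g\in\operatorname{BR}(\sigma(g,y)-z),\qquad y_j\in\operatorname{BR}(\Theta)\ \ (j\in\mathbb N_b),\qquad z\in\operatorname{BR}(\Lambda).\tag{3}$$
Therefore an SMFE exists if and only if some zero-regret second-stage law makes (3) solvable for every $(\kappa,r,v)$.

*Step 4: a solution of (2) gives an SMFE.* Let everyone play $\tau(y)$ at $\mu(1/2,y)$, and $\mathbf 1(\tilde g>1/2)$ at every other second mean field. Given $(\kappa,r,v)$, choose $k$ with $\kappa\in J_k$, and then choose $(Y,e)$ and $h$ as in (2). Put $g=1/2$, $y=Y(\theta,v,h)$ and $z=e$. Then $\Theta=\Lambda=0$ and $\sigma(g,y)=z$, so (3) holds.

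*Step 5: an SMFE gives a solution of (2).* Put $\tau(y)=\mathbf 1(\sigma(1/2,y)>1/2)$. Fix $k$ and $v$. Let $\kappa$ be the midpoint of $J_k$, and choose
$$r\in(0,1)\quad\text{with}\quad r\ne\sigma(1/2,0).$$
Consider a solution of (3), and suppose that $\Theta>0$. Then $y=0$. Moreover, $\Lambda$ has the sign of $z-r$, which forces $z=r$. Now every value of $g$ violates (3):

- If $g>1/2$, its marginal cost is $1-r>0$, which requires $g=0$.
- If $g<1/2$, its marginal cost is $-r<0$, which requires $g=1$.
- If $g=1/2$, its marginal cost is $\sigma(1/2,0)-r\neq0$, which requires $g\in\{0,1\}$.

Hence $\Theta=0$. Since $\kappa$ lies only in $J_k$, it follows that $g=1/2$, $y=Y(\theta,v,h)$ and $z=e$ for some $(Y,e)\in\mathcal L_k$. As $g$ is interior, (3) gives $\sigma(1/2,y)=e$. Thus $\tau(y)=e$, and (2) holds. ∎

**Corollary 1.** *There is a two-stage affine family for which no algorithm decides, given a positive integer $j$, whether the member $\theta=1/j$ has an SMFE.*

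*Proof.* The only unary relation $R$ satisfying
$$R(0),\qquad \forall a<1\ \big(R(a)\Rightarrow a=0\big),\qquad \forall a\ge0\ \big(R(a)\Leftrightarrow R(a+1)\big)\tag{4}$$
is the set of nonnegative integers. Existential second-order formulas can therefore quantify over integers. In particular, the set of numbers $1/j$ such that the $j$-th Turing machine halts is $\Sigma^2_1$. Apply Theorem 1. ∎

**Corollary 2.** *There is a two-stage rational affine game that has an SMFE if and only if the continuum hypothesis holds. If ZFC is consistent, it neither proves nor refutes that this game has an SMFE.*

*Proof.* We use a characterization that goes back to Sierpiński [15]. Consider the sentence: there is a function $F:\mathbb R^2\to\mathbb R$ such that, for all reals $a,a'$, some integer $k\geq0$ satisfies $F(a,k)=a'$ or $F(a',k)=a$. By (4), this sentence is existential second-order.

Under the continuum hypothesis, well-order $\mathbb R$ so that every element has countably many predecessors. Letting $F(a,\cdot)$ enumerate $a$ and its predecessors proves the sentence.

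Conversely, suppose that $F$ exists and $|\mathbb R|>\aleph_1$. Take $B\subset\mathbb R$ of size $\aleph_1$, and take a real $a$ outside $\{F(a',k):a'\in B,\ k=0,1,\dots\}$. Then every element of $B$ has the form $F(a,k)$, so $B$ is countable, a contradiction.

Apply Theorem 1 to this sentence and set $\theta=0$. The last assertion follows because the continuum hypothesis is independent of ZFC if ZFC is consistent [16], [17]. ∎

**Remark 3.** For every finite $n$, the same game has a deep Nash equilibrium [1, Theorem 2]. That equilibrium solves a finite system of polynomial inequalities, so one can be computed by real quantifier elimination. The dependence on set theory appears only at $n=\infty$.

### B. Solution of Problem 2

The preceding construction relies on exact indifference, and one may suspect that a small tolerance removes the phenomenon. This is not the case when the dynamics are coupled.

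**Theorem 2.** *From an existential second-order sentence $\Phi$, one can compute a game with two stages, two actions, piecewise-affine costs and transition probabilities, and $|c_t|\le5$, such that:*

*(a) if $\Phi$ is true, the game has an SMFE;*

*(b) if $\Phi$ is false, the game has no $\frac1{50}$-SMFE.*

*Proof.* See Appendix B. ∎

Apply Theorem 2 to the sentences in the two corollaries. It follows that no algorithm separates cases (a) and (b), and that for one game the existence of a $\frac1{50}$-SMFE is equivalent to the continuum hypothesis. The next result shows that the coupling cannot be dropped from Theorem 2.

**Theorem 3.** *Every two-stage game with decoupled dynamics has an $\varepsilon$-SMFE for every $\varepsilon>0$.*

*Proof.* Let $R(m,\gamma,\gamma')$ be the largest regret, over both stages and all local states, of the plan $(\gamma,\gamma')$ from $m$. This function is uniformly continuous. By Lemma 1, there are therefore finitely many laws $\gamma'_1,\dots,\gamma'_L$ such that each $m$ admits $\gamma$ and $l$ with
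$$R(m,\gamma,\gamma_l')<\varepsilon.\tag{5}$$
Fix a map $\lambda:\mathbb R\to\mathbb N_L$ that takes every value on every nondegenerate interval. Give a second mean field $\mu$ the label $l=\lambda(\|\mu\|_2^2)$. Put $s_2(\mu)=\gamma'_l$ if all regrets of this law at $\mu$ are below $\varepsilon$. Otherwise, let $s_2(\mu)$ be an exact equilibrium of the last stage.

Fix an initial mean field $m$. The map $\gamma\mapsto\hat f_1(m\otimes\gamma)$ is affine. If it is constant, the continuation values do not depend on $\gamma$. Lemma 1, applied to the resulting one-stage game, then gives a zero-regret law $s_1(m)$.

Otherwise, $\|\hat f_1(m\otimes\gamma)\|_2^2$ is a nonconstant polynomial on the convex set $\mathcal G_1$. Its values on any neighbourhood in $\mathcal G_1$ thus contain a nondegenerate interval. Hence the law $\gamma$ in (5) can be perturbed so that (5) still holds and the next mean field has label $l$. At that mean field $s_2$ uses $\gamma'_l$, so the perturbed law can serve as $s_1(m)$. ∎

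### C. Solution of Problem 3

Consider two stages with states and actions in $\{0,1\}$ and dynamics $x_2=u_1$. Identify the mean field $m_t$ with the mass of state $1$, and let $\sigma$ be the mean action at time $2$. The costs are
$$
\begin{aligned}
c_1&=-m_1u,\\
c_2&=x\,\sigma(3-4\sigma)^2+u\Big(2\sigma(5-30\sigma+29\sigma^2)^2+(1-3m_2)(1+\sigma)^5\Big).
\end{aligned}\tag{6}
$$

**Theorem 4.** *The game (6) has an SMFE. In every SMFE of this game, $s_2$ is not Lebesgue measurable.*

*Proof.* Define
$$\phi_3(a)=a(3-4a)^2,\qquad \phi_5(a)=a(5-20a+16a^2)^2,\qquad \eta(a)=\frac{2a}{1+a},$$
and put $\psi=\phi_5\circ\eta$. All four functions map $I$ onto $I$ and fix $0$ and $1$. Also, $\phi_k(\sin^2\alpha)=\sin^2k\alpha$ for $k=3,5$.

*Step 1: equilibrium conditions.* The marginal cost at time $2$ is $(1+\sigma)^5(\psi(\sigma)+1-3m_2)$. By Lemma 2, the mean actions $\sigma(m_2)$ compatible with zero regret are described by
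$$\sigma=0\ \text{ if } m_2<\tfrac13,\qquad \psi(\sigma)=3m_2-1\ \text{ if } \tfrac13\le m_2\le\tfrac23,\qquad \sigma=1\ \text{ if } m_2>\tfrac23.\tag{7}$$
The condition at time $1$ is $m_2\in\operatorname{BR}(\phi_3(\sigma(m_2))-m_1)$. This marginal cost is nonpositive at $m_2=0$ and nonnegative at $m_2=1$, so the condition holds exactly when it vanishes. Therefore a selection $\sigma(\cdot)$ from (7) belongs to an SMFE if and only if $\phi_3\circ\sigma$ maps $I$ onto $I$.

*Step 2: existence.* The 2-adic absolute value on $\mathbb Q$ extends to an absolute value $|\cdot|_2$ on $\mathbb R$ satisfying $|a+a'|_2\le\max\{|a|_2,|a'|_2\}$. This classical fact is used in a similar way by Monsky [18]. Let
$$E=\{a\in I:|a-1|_2\ge1\}.$$
For $a\in E$, one has $|1+a|_2=|a-1|_2\ge|a|_2$, and hence $|\eta(a)|_2\le1/2$. The polynomial $\phi_5$ has integer coefficients and linear coefficient $25$. Its difference quotient at two distinct points of absolute value less than $1$ therefore has absolute value $1$. Since $\eta$ is injective, $\psi$ is injective on $E$.

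For $m_1\in I$, the cubic $\phi_3(a)-m_1=16a^3-24a^2+9a-m_1$ has three roots $a_i\in I$, counted with multiplicity. They satisfy $|\sum_i(a_i-1)|_2=|{-3/2}|_2=2$, so one of them lies in $E$. Thus $\phi_3(E)=I$.

Set $\sigma\big((1+\psi(a))/3\big)=a$ for $a\in E$, and make any choice from (7) elsewhere. By injectivity this is well defined, and by Step 1 it yields an SMFE.

*Step 3: non-measurability.* Measure distances and lengths on $I$ in the coordinate $\alpha=\arcsin\sqrt a\in[0,\pi/2]$. In this coordinate, $\phi_3$ is $3$-Lipschitz and the five inverse branches of $\phi_5$ are $\frac15$-Lipschitz. The map $\eta^{-1}$ becomes $\alpha\mapsto\arctan(\tan\alpha/\sqrt2)$, which is $\sqrt2$-Lipschitz. Hence, if $\chi_1,\dots,\chi_5$ are the inverse branches of $\psi$, each $\phi_3\circ\chi_j$ has Lipschitz constant at most $3\sqrt2/5<1$.

Suppose that $s_2$, and hence $\sigma(\cdot)$, is measurable. By (7), $I$ can be partitioned into measurable sets $B_1,\dots,B_5$ with $\sigma((1+a)/3)=\chi_j(a)$ on $B_j$. By Step 1, the sets $\phi_3(\chi_j(B_j))$ cover $(0,1)$, which has length $\pi/2$. But their outer lengths sum to at most $\frac{3\sqrt2}5\cdot\frac\pi2$, a contradiction. ∎

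**Remark 4.** Every SMFE of (6) cuts an interval into five pieces whose images under contractions cover the interval, apart possibly from its endpoints. This is a paradox of the kind discovered by von Neumann [19]. The game itself is tame: each $m_1\in(0,1)$ admits exactly three forward-backward equilibrium pairs $(m_2,\sigma)$.

### Coupling through states only: A special case

In [1], the state and action sets are fixed, and the dynamics and non-cooperative costs depend on the population through $m$ alone. Call a game with these properties and nonnegative costs *standard*.

**Lemma 5.** *Every game with horizon $T$ can be converted into a standard game with horizon $2T$ that has an SMFE (respectively, an $\varepsilon$-SMFE) if and only if the original game does. Affine families are converted into affine families.*

*Proof.* Split stage $t$ in two. In the first half, a player in state $x$ chooses $u$ at no cost and moves to the state $(x,u)$. The mean field in the second half is then $\mathfrak M$. There the player has one action, pays $c_t(x,u,\mathfrak M)$ and moves according to $P_t$. Feedback laws and their regrets are unchanged.

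Next, make the sets the same at all times by adding copies of states and actions. The data treat a copy as its original, and transitions lead only to originals. A feedback law extends to the enlarged game by merging copies in its arguments. Conversely, a law of the enlarged game restricts to mean fields supported on originals, with copied actions merged. Both operations preserve regrets. Finally, add a constant to the costs. ∎

## V. Infinite Horizon

Let the data be time-homogeneous, with discount factor $\beta\in(0,1)$. For a time-independent feedback law, let $V$ be its discounted cost-to-go, and define $Q$ and $\rho$ by (1) with $\beta V$ in place of $V_{t+1}$. The law is a *stationary SMFE* if $\rho\equiv0$. This is the Bellman equation of [1, Section V].

**Theorem 5.** *Fix $\beta\in(0,1)$. Every rational affine game can be converted into a $\beta$-discounted game with decoupled dynamics and costs affine in $m$ that has a stationary SMFE if and only if the original game has an SMFE. For rational $\beta$, the conversion is effective and the new data are rational.*

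*Proof.* By Lemma 5, assume that the game is standard, with state set $\mathcal X$ and horizon $T$. The new states are the pairs $(t,x)$ and a cost-free absorbing state. A player moves from layer $t$ to layer $t+1$ according to $P_t$, and from layer $T$ to the absorbing state.

For a mean field $m$, let $\lambda_t$ be the mass of layer $t$, and let $m^t$ be the conditional distribution in that layer. The cost at $(t,x)$ is $\beta^{1-t}\lambda_tc_t(x,u,m^t)$, read as $0$ if $\lambda_t=0$. This is a linear function of $m$.

Given an SMFE of the original game, let layer $t$ use $s_t(m^t)$, with an arbitrary choice if $\lambda_t=0$. Each layer passes its whole mass to the next one, so backward induction gives
$$Q((t,x),u,m)=\beta^{1-t}\lambda_t\,Q_t(x,u,m^t).$$
Hence all regrets vanish. Conversely, restrict a stationary SMFE to the mean fields concentrated on a single layer. The same identity with $\lambda_t=1$ shows that the restriction is an SMFE of the original game. ∎

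Consequently, for each rational $\beta\in(0,1)$, the existence of a stationary SMFE is undecidable, and for one game it is equivalent to the continuum hypothesis.

## VI. Numerical Example

**Example 1.** The conflict exploited above can be seen in a small subscription model with three stages. State $1$ means that a player is subscribed, and $m_t$ is the fraction of subscribers. At time $1$, each player chooses its next state, so $x_2=u_1\in\{0,1\}$. At time $2$, subscribers remain subscribed, while any other player may apply ($u=1$) and is then admitted with probability $1/2$. The costs are
$$c_1=-2m_1u,\qquad c_2=6m_2x+(4m_2-1)(1-x)u,\qquad c_3=-4m_3x.$$

If non-subscribers apply with probability $\gamma$, then $m_3=m_2+(1-m_2)\gamma/2$, and the marginal cost of applying is $D=2m_2-1-(1-m_2)\gamma$. The difference between the values of the two states at time $2$ is $p=6m_2-4m_3+D^-$. There are three kinds of continuation equilibria:

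- $\gamma=1$ for $m_2\le2/3$, with $p=m_2\in[0,2/3]$;
- $0<\gamma<1$ for $1/2<m_2<2/3$, with $p=2-2m_2\in(2/3,1)$;
- $\gamma=0$ for $m_2\ge1/2$, with $p=2m_2\in[1,2]$.

The first-stage condition $m_2\in\operatorname{BR}(p-2m_1)$ reduces to $p=2m_1$. Hence every initial mean field has exactly one equilibrium flow. Three of these flows are listed below.

| $m_1$ | $m_2$ | $\gamma$ | $m_3$ |
|---|---|---|---|
| 0.3 | 0.6 | 1 | 0.8 |
| 0.4 | 0.6 | 0.5 | 0.7 |
| 0.6 | 0.6 | 0 | 0.6 |

They require different decisions at $m_2=0.6$, so there is no SMFE. In particular, Corollary 1 of [1] needs an additional hypothesis. The convergence theorems of [1] assume unique solvability and do not apply to this game.

## VII. Conclusions

The existence of sequential mean-field equilibria was studied for games with finitely many states and actions. For affine families, the parameter sets on which an equilibrium exists were identified as the $\Sigma^2_1$ sets. No algorithmic criterion is therefore possible, and the usual axioms of set theory, if consistent, do not settle every two-stage instance. With coupled dynamics, a fixed tolerance does not remove these difficulties. A polynomial game whose equilibria are all non-measurable was also exhibited.

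The games were specially constructed, and nothing is claimed about generic data. The least number of states needed in Corollary 2 and the validity of Theorem 3 for longer horizons were not determined.

## Appendix A: Proof of Lemma 4

Each of the following steps is effective and preserves the truth value at every $\theta\in I$.

*Step 1: bounded variables.* Represent a real number as $(a-a')/a''$, with $a,a',a''\in I$ and $a''>0$. Represent $\theta$ by $(\theta,0,1)$. A real quantifier becomes three quantifiers over $I$, restricted to $a''>0$. A relation on reals becomes a relation on triples, subject to the first-order requirement that it not depend on the representation. After the positive denominators are cleared, all numerical atoms are polynomial inequalities in variables from $I$.

*Step 2: removal of products.* Add an existentially quantified ternary relation. Require it to be the graph of a function $*:I^2\to I$ such that
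$$a*1=a,\qquad a*(d+d')=a*d+a*d'\quad\text{whenever } d+d'\le1 .$$
These requirements use only affine numerical atoms. They imply that $a*d=ad$ for rational $d$ and that $a*d$ is nondecreasing in $d$. Thus $*$ is multiplication. Naming partial products by additional variables in $I$ now reduces every numerical atom to the form $\ell\le0$ with $\ell$ affine.

*Step 3: removal of inequalities.* Add a unary relation $Z$ on $I$, subject to the clauses
$$Z(0),\qquad \neg Z(1),\qquad \neg Z(a)\vee Z(\operatorname{clip}(2a))\quad\text{for all } a\in I.\tag{8}$$
Repeated doubling shows that (8) holds exactly when $Z=\{0\}$. Replace each atom $\ell\le0$ by $Z(\operatorname{clip}(\ell))$. Every atom of the first-order part $\varphi$ is now a relation applied to piecewise-affine arguments with values in $I$.

*Step 4: naming the subformulas.* This step follows Tseitin's method [20]. Write $\varphi$ with $\neg,\vee,\exists$ only, and let $v$ list all its variables other than $\theta$. For every subformula $\psi$, introduce a relation $X_\psi(v)$. For all $v$, require
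$$X_\psi(v)\Leftrightarrow\psi\ \ (\psi\text{ atomic}),\qquad X_{\neg\psi}(v)\Leftrightarrow\neg X_\psi(v),\qquad X_{\psi\vee\chi}(v)\Leftrightarrow X_\psi(v)\vee X_\chi(v).$$
Each of these is a conjunction of at most three disjunctions of atoms and negated atoms.

Let $v^{i,a}$ denote $v$ with its $i$-th coordinate replaced by $a$. For $\chi=\exists v_i\,\psi$, require for all $v$ and $a$ that
$$\neg X_\chi(v)\vee\exists h\,X_\psi(v^{i,h}),\qquad\qquad X_\chi(v)\vee\neg X_\psi(v^{i,a}).$$
By induction on subformulas, these requirements hold exactly when each $X_\psi$ is the truth relation of $\psi$. Finally, require $X_\varphi(v)$ for all $v$.

*Step 5: a single unknown function.* Number all the relations from $1$ to $J$. Store the truth values of the $j$-th relation as $\tau(j/J,\cdot)$, padding its arguments with zeros. Each clause in (8) and in Step 4 then has the form (2), with $(v,a)$ as the universal variable. An atom gives a literal with $e=1$, and a negated atom gives a literal with $e=0$. ∎

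## Appendix B: Proof of Theorem 2

Take the clause system of Lemma 4, set $\theta=0$, and omit $\theta$ from the notation. As in Theorem 1, let $\mathcal X_1=\{0,1\}^{q+2}$, with mean state $(\kappa,r,v)$. Both action sets are $\{0,1\}$, and the mean actions at times $1$ and $2$ are $g$ and $\sigma$. Put
$$\pi_k=\operatorname{clip}\big(2N\operatorname{dist}(\kappa,J_k)\big).$$

*Step 1: a path.* We define a path $(G,a,y)$ in $[-2,1]\times I\times I^b$ by joining arcs, each parametrized by $h\in I$. To *move* a coordinate from $A$ to $B$ means to give it the value
$$A+\max\{-3h,\min\{3h,B-A\}\},$$
which is piecewise affine and stays between $A$ and $B$. Coordinates that are not mentioned stay fixed. The path starts at $(-2,\frac12,0)$ and has three parts.

1. For every $k$ and every literal $(Y,1)\in\mathcal L_k$, make an *excursion* of five arcs: move $y$ to $Y(v,0)$; move $G$ to $-1-\pi_k$; let $y=Y(v,h)$; move $G$ back to $-2$; move $y$ back to $0$.
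2. With $y=0$, cross a *bridge* of seven arcs, along which $(G,a)$ moves through the points
$$(-2,\tfrac12),\ (-2,0),\ (-r-\tfrac14,0),\ (-r-\tfrac14,\tfrac12),\ (-r+\tfrac14,\tfrac12),\ (-r+\tfrac14,1),\ (1,1),\ (1,\tfrac12).$$
3. For every $k$ and every literal $(Y,0)\in\mathcal L_k$, make an excursion as in part 1, except that $G$ moves from $1$ to $\pi_k$ and back.

If the arcs are $\Gamma_1,\dots,\Gamma_M$, set
$$(G,a,y)=\Gamma_1(0)+\sum_{i=1}^M\Big(\Gamma_i\big(\operatorname{clip}(2M(g-\tfrac14)-i+1)\big)-\Gamma_i(0)\Big).$$
This is a piecewise-affine function of $(\kappa,r,v,g)$. It runs through the path as $g$ runs through $[\frac14,\frac34]$. Moreover, $G=-2$ for $g\le\frac14$ and $G=1$ for $g\ge\frac34$.

*Step 2: the game.* Let $c_1=uG$ and $\mathcal X_2=\{+,-\}\cup(\{0,\dots,b\}\times\{0,1\})$. With $y_0=a$, the transition probabilities after action $u$ are
$$P(\pm)=\frac{1\pm(u-g)}4,\qquad P(j,1)=\frac{y_j}{2b+2},\qquad P(j,0)=\frac{1-y_j}{2b+2}.$$
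Each of the states $+$ and $-$ receives total mass $1/4$, whatever $g$ is. Hence the second mean field is an injective function $\mu(a,y)$ of $(a,y)$ alone.

At an arbitrary second mean field $m$, put $a=\operatorname{clip}((2b+2)m(0,1))$, which agrees with the above at $\mu(a,y)$. Define
$$c_2=uH+4\sigma\mathbf 1(x=+),\qquad H=\tfrac32-2a-\sigma .$$
All data are piecewise affine, and $|c_t|\le5$.

For any feedback law, let $\sigma(a,y)$ be the mean action at $\mu(a,y)$. There,
$$V_2(x)=4\sigma\mathbf 1(x=+)+\min\{0,H\}+\rho_2(x).$$
The first-stage marginal cost is therefore
$$D=G+\sigma(a,y)+\tfrac14\big(\rho_2(+)-\rho_2(-)\big).\tag{9}$$

*Step 3: proof of (a).* Let $\tau$ satisfy (2). At $\mu(\frac12,y)$, let everyone play $\tau(y)$. At every other second mean field, let everyone play $\mathbf 1(a>\frac12)$. Then $H>0$ wherever $0$ is played and $H<0$ wherever $1$ is played, so $\rho_2\equiv0$.

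Given $(\kappa,r,v)$, choose $k$ with $\kappa\in J_k$, so that $\pi_k=0$. Choose $(Y,e)$ and $h$ as in (2). Let $g$ correspond to the point $h$ on the third arc of this literal's excursion. There $G=-e$ and $\sigma=e$, so $D=0$. Playing $1$ with probability $g$ in every state therefore has zero regret.

*Step 4: estimates for (b).* Suppose that an $\varepsilon$-SMFE exists with $\varepsilon=1/50$. By Lemma 2(b), $\sigma H\le\varepsilon$ and $-(1-\sigma)H\le\varepsilon$ at every $\mu(a,y)$.

If $a=0$, then $H\ge\frac12$, and if $a=1$, then $H\le-\frac12$. If $a\le\frac12$, then $H\ge\frac12-\sigma$, which gives $(\sigma-\frac14)^2\ge\frac1{16}-\varepsilon>\frac1{25}$. The case $a\ge\frac12$ is symmetric. In summary,
$$
\begin{aligned}
a=0&\ \Rightarrow\ \sigma\le\tfrac1{25},&\qquad a\le\tfrac12&\ \Rightarrow\ |\sigma-\tfrac14|>\tfrac15,\\
a=1&\ \Rightarrow\ \sigma\ge\tfrac{24}{25},&\qquad a\ge\tfrac12&\ \Rightarrow\ |\sigma-\tfrac34|>\tfrac15 .
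\end{aligned}\tag{10}
$$

Since the states $\pm$ have mass $1/4$, the last term of (9) has absolute value at most $\varepsilon$. At time $1$, Lemma 2(b) gives $gD^++(1-g)D^-\le\varepsilon$. This excludes $g<\frac14$, where $D\le-1+\varepsilon$, and $g>\frac34$, where $D\ge1-\varepsilon$. Hence $g\in[\frac14,\frac34]$ and $|D|\le4\varepsilon$, so that
$$|G+\sigma(a,y)|\le5\varepsilon=\tfrac1{10}.\tag{11}$$

*Step 5: proof of (b).* Put $\tau(y)=\mathbf 1(\sigma(\frac12,y)>\frac12)$. Fix $k$ and $v$. Let $\kappa$ be the midpoint of $J_k$, so that $\pi_{k'}=1$ for $k'\ne k$. Choose $r\in\{0,1\}$ with $|\sigma(\frac12,0)-r|\ge\frac12$. Consider the point of the path selected by the feedback law at an initial mean field with mean $(\kappa,r,v)$.

This point is not on the bridge, because (11) fails on each of its arcs:

- On arcs 1 and 7, $|G+\sigma|\ge1$.
- On arc 2, $a=0$ and $G\le-\frac14$, so $G+\sigma<-\frac15$ by (10).
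- On arc 3, $a\le\frac12$ and $G+\sigma=\sigma-r-\frac14$. Its absolute value exceeds $\frac15$, trivially if $r=1$ and by (10) if $r=0$.
- On arc 4, $(a,y)=(\frac12,0)$ and $|G+r|\le\frac14$, so $|G+\sigma|\ge\frac14$.
- On arc 5, $a\ge\frac12$ and $G+\sigma=\sigma-r+\frac14$. Its absolute value exceeds $\frac15$, trivially if $r=0$ and by (10) if $r=1$.
- On arc 6, $a=1$ and $G\ge-\frac34$, so $G+\sigma>\frac15$ by (10).

The point therefore lies on the excursion of some literal $(Y,e)\in\mathcal L_{k'}$. It is not on the first or the last arc of that excursion, where $G\in\{-2,1\}$. Hence $a=\frac12$ and $y=Y(v,h)$ for some $h\in I$.

If $e=1$, then $G\le-1-\pi_{k'}$, and (11) gives $\sigma\ge\frac9{10}+\pi_{k'}$. If $e=0$, then $G\ge\pi_{k'}$, and (11) gives $\sigma\le\frac1{10}-\pi_{k'}$. In both cases $\pi_{k'}<1$, so $k'=k$, and $\tau(Y(v,h))=e$.

Thus $\tau$ satisfies (2), and $\Phi$ is true. This proves (b). ∎
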